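# Loss of long memory in superposed jump CIR processes under a long-run entropic lower bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Superpositions of jump Cox–Ingersoll–Ross processes describe environmental variables whose autocorrelation at lag $h$ decays as $h^{-(\omega-1)}$, with $\omega>1$. Risk assessment under model uncertainty replaces this benchmark by a worst-case model, whose memory determines how persistent the assessed events are. We study the worst-case lower bound of a long-run average utility under a Kullback–Leibler penalty, which is the logarithmic case of the robustified dynamic Orlicz risk. The utility may be any $C^2$ function whose first derivative lies between two positive constants and whose second derivative is bounded. For every level of uncertainty aversion, the finite-horizon worst-case models converge to a stationary model. In that model, covariances of smooth observables, multiplied by $h^{2\omega}$, converge to a limit that we identify. Long memory is therefore lost, and the new exponent depends on neither the utility nor the jumps. For the variable itself, the limit is positive if the utility is concave or the aversion is small. For small aversion $\lambda$, matching bounds locate the transition between the two exponents at lags of order $1/\lambda$.

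**Keywords**

long-memory processes; model uncertainty; dynamic Orlicz risks; worst-case models; Gibbs point processes; decay of correlations

## 1. Introduction

### 1.1 Problem background

River discharge and water quality indices often have algebraically decaying autocorrelations. A tractable way to reproduce this is to add independent mean-reverting processes with widely different reversion speeds [2]. Yoshioka and Yoshioka [1] applied this construction to Cox–Ingersoll–Ross processes with jumps (JCIR processes) and obtained the supJCIR process. If speeds below $r$ have probability of order $r^\omega$, its autocorrelation decays as $h^{-(\omega-1)}$. Their fits to river data gave $1<\omega<2$, for which the autocorrelation is not integrable.

Fitted models are uncertain. A standard response is to optimize the quantity of interest over alternative models, penalized by relative entropy [3]. In [1], this was done through dynamic Orlicz risks [4], for an exponential disutility of the variable at one terminal time. That study also asked how uncertainty affects memory, and concluded that the worst-case models keep the exponent $\omega-1$.

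However, the models behind this conclusion apply at all times the distortion that is optimal at the terminal time [1, Remark B1]. They are not derived as optimizers of a long-run problem. Related studies distort the reversion and Lévy measures by deterministic factors [5,6], so their components also remain independent. This leaves open the memory of the model that is worst over a long horizon when all distortions are admitted.

For a linear utility, the question can be answered by classical exponential tilting of square-root diffusions [7]. A nonlinear utility couples all the components, and the worst-case model becomes a Gibbs measure with interactions of unbounded range. The closest sharp results known to us concern subcritical long-range ferromagnets. Their correlations are asymptotic to the coupling constant times a squared susceptibility, as shown by Newman and Spohn for the Ising model and by Aoun for random-cluster and Potts models; see [9]. Those proofs use ferromagnetic correlation inequalities, and the decay exponent is that of the prescribed coupling. The effect of hard-core thinning on long-range dependence was studied in [10].

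### 1.2 Objective and contributions

Our objective is to determine the memory of the supJCIR process under the long-run entropic lower bound. The utility is assumed to satisfy the derivative bounds (6). We prove three results.

- The finite-horizon optimizers converge to a stationary worst-case model (**Theorem 1**).
- Its covariances obey an exact asymptotic law with exponent $2\omega$ (**Theorem 2**). This is the main result. The law requires neither concavity nor small uncertainty aversion.
- For small uncertainty aversion, the autocovariance is determined up to constants, uniformly over all large lags (**Theorem 3**).

The proofs write the process as a Poisson sum of pulses and reveal the pulses in two different orders. Ordering by birth time gives a disagreement coupling of the type developed in [11–13]. Ordering by decreasing lifetime gives an exact covariance identity, which yields a quadratic inequality for the covariance. This second step is inspired by covariance identities for Poisson processes [14] and by scale-by-scale renormalization [15]. The inequality can be closed at any interaction strength because $\omega>1$.

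**Section 2** describes the model, and **Section 3** formulates the risk and states the results. **Section 4** applies them to the parameters identified in [1]. **Section 5** concludes. The proofs are in the **Appendices**.

## 2. Stochastic model

### 2.1 One-dimensional model

Fix $a,\sigma>0$ and set $\kappa=\sigma^2/2$. Let $v$ be a Lévy measure on $(0,\infty)$, possibly zero, with $M_k=\int z^k v(\mathrm dz)<\infty$ for $k=1,2$. The JCIR process with speed $r>0$ solves

$$\mathrm dX_t=(a-rX_t)\,\mathrm dt+\sigma\sqrt{rX_t}\,\mathrm dB_t+\mathrm d\Lambda_t, \tag{1}$$

where $B$ is a Brownian motion and $\Lambda$ is an independent pure-jump subordinator with Lévy measure $v$.

Let $P_z^r$ be the law of the Feller diffusion $\mathrm d\xi=-r\xi\,\mathrm dt+\sigma\sqrt{r\xi}\,\mathrm dB$, started at $z$ and absorbed at zero. Its excursion measure $n^r$ is characterized by

$$n^r\big[1-e^{-\int\xi\,\mathrm dm}\big]=-z^{-1}\ln P^r_z\big[e^{-\int\xi\,\mathrm dm}\big]$$

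for finite measures $m$ on $(0,\infty)$. Set

$$\mathsf N_r=a\,n^r+\int P_z^r\,v(\mathrm dz). \tag{2}$$

Extend each path by zero to negative times. The stationary solution of (1) is distributed as $\sum\xi(t-s)$, summed over a Poisson process of pairs $(s,\xi)$ with intensity $\mathrm ds\,\mathsf N_r(\mathrm d\xi)$ [7], [8, Chapter 9].

### 2.2 The superposed model

Let $\pi$ be a probability measure on $(0,\infty)$ such that

$$\pi((0,r])\sim c_\pi r^\omega\quad(r\to0),\qquad c_\pi>0,\quad\omega>1. \tag{3}$$

This includes the Gamma distribution used in [1]. Set $\mathsf N=\int\mathsf N_r\,\pi(\mathrm dr)$.

We call $\gamma=\xi(\cdot-s)$ a *pulse*. Its area, height and lifetime are denoted by $|\gamma|=|\xi|$, $\|\gamma\|=\|\xi\|$ and $\ell$. It is born at $s$, dies at $s+\ell$, and *covers* $[s,s+\ell]$. Let $\mu$ be the measure on pulses induced by $\mathrm ds\,\mathsf N(\mathrm d\xi)$. Under the benchmark law $\mathbb P$, the pulses form a Poisson process with intensity $\mu$, and

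$$Y_t=\sum_\gamma\gamma(t),\qquad t\in\mathbb R. \tag{4}$$

For finitely supported $\pi$, this is the stationary finite-dimensional model of [1]. In general, its Laplace exponents are the $\pi$-integrals of those of (1), so $Y$ is the stationary supJCIR process. In particular,

$$\operatorname{Cov}_{\mathbb P}(Y_0,Y_h)=\Big(\kappa(a+M_1)+\frac{M_2}2\Big)\int\frac{e^{-rh}}r\,\pi(\mathrm dr)\asymp h^{-(\omega-1)}\quad(h\to\infty). \tag{5}$$

## 3. Long-run Orlicz risk

### 3.1 Formulation of the lower bound

Let $g\in C^2([0,\infty))$ be a utility satisfying

$$0<\inf g'\le\sup g'<\infty,\qquad\sup|g''|<\infty. \tag{6}$$

Examples are $\varepsilon y+\ln(1+y)$ and the nonconcave threshold utility $\varepsilon y+\tanh(y-y_0)$, with $\varepsilon,y_0>0$.

Given an uncertainty aversion $\lambda>0$ and a compact time interval $I$, the worst-case lower bound of the average utility is

$$\mathcal R_I=\frac1{|I|}\inf_{\mathbb Q}\Big\{\mathbb E_{\mathbb Q}\int_Ig(Y_t)\,\mathrm dt+\frac1\lambda H(\mathbb Q\,|\,\mathbb P)\Big\}. \tag{7}$$

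Here $H$ is the Kullback–Leibler divergence, and $\mathbb Q$ ranges over all probability measures. By the Gibbs variational principle, the unique minimizer $\mathbb Q_I$ and the value are

$$\frac{\mathrm d\mathbb Q_I}{\mathrm d\mathbb P}=\frac{e^{-\lambda\int_Ig(Y_t)\mathrm dt}}{\mathbb E\,e^{-\lambda\int_Ig(Y_t)\mathrm dt}},\qquad \mathcal R_I=-\frac1{\lambda|I|}\ln\mathbb E\,e^{-\lambda\int_Ig(Y_t)\mathrm dt}. \tag{8}$$

***Remark 1*** In the lower-bound recursion [1, Eq. (36)], take the Orlicz function $\Phi(x)=1+\ln x$, and penalize both noises by the Kullback–Leibler divergence with coefficient $1/\lambda$. The recursion becomes $\Psi_t^{-\lambda}=\mathbb E[\Psi_{t+k}^{-\lambda}\,|\,\mathcal F_t]$, so the terminal value $\exp\int_Ig(Y_t)\,\mathrm dt$ leads to (8). This $\Phi$ does not satisfy the normalization $\Phi(0)=0$. It is the limit of $1+m(x^{1/m}-1)$, a rescaling of the concave powers used in [1].

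### 3.2 The stationary worst-case model

Our first result identifies the long-run optimizer (the proof is in **Appendix B**).

***Theorem 1***

*Consider the model of Section 2, assume (6), and let $\lambda>0$. There is a stationary law $\mathbb Q_\lambda$ with the following property. On every bounded time interval, the law of $Y$ under $\mathbb Q_I$ converges in total variation to its law under $\mathbb Q_\lambda$ as $I\uparrow\mathbb R$. Writing $\mathbb E_\lambda$ for the expectation under $\mathbb Q_\lambda$,*

$$\lim_{|I|\to\infty}\mathcal R_I=\frac1\lambda\int_0^\lambda\mathbb E_{\lambda'}\,g(Y_0)\,\mathrm d\lambda'. \tag{9}$$

### 3.3 Memory of the worst-case model

An *observable* is a function $f\in C^1([0,\infty))$ with bounded derivative. Define

$$p_*=\lambda\,\mathbb E_\lambda g'(Y_0),\qquad K(p)=\frac{a\,c_\pi\,\Gamma(2\omega+1)}{4p\,(2\sigma^2p)^\omega}, \tag{10}$$

and the susceptibility

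$$\chi(f)=\mathbb E_\lambda f'(Y_0)-\lambda\int_{\mathbb R}\operatorname{Cov}_\lambda\big(f(Y_0),g'(Y_t)\big)\,\mathrm dt. \tag{11}$$

The following is the main result (the proof is in **Appendices C–D**).

***Theorem 2***

*Under the assumptions of Theorem 1, the integral in (11) converges absolutely. For all observables $f_1,f_2$,*

$$\lim_{h\to\infty}h^{2\omega}\operatorname{Cov}_\lambda\big(f_1(Y_0),f_2(Y_h)\big)=K(p_*)\,\chi(f_1)\,\chi(f_2). \tag{12}$$

*The susceptibility has the following properties.*

*(a) If $g$ is concave and $f(y)=y$, then $\chi(f)\ge1$ for every $\lambda>0$.*

*(b) For any $g$ satisfying (6) and $f(y)=y$, we have $\chi(f)\to1$ as $\lambda\to0$.*

*(c) For any such $g$ and any $\lambda>0$, the observable $f(y)=e^{-zy}$ has $\chi(f)<0$ for all sufficiently large $z$.*

Since $2\omega>2$, all these covariances are integrable. By (c), the exponent $2\omega$ is always attained. The next result shows how the benchmark exponent reappears when uncertainty is small (the proof is in **Appendix E**).

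***Theorem 3***

*Consider the model of Section 2 and assume (6). There are constants $\lambda_0,h_0,c,C>0$, depending only on the model and $g$, such that*

$$\frac c{h^{\omega-1}(1+\lambda h)^{\omega+1}}\le\operatorname{Cov}_\lambda(Y_0,Y_h)\le\frac C{h^{\omega-1}(1+\lambda h)^{\omega+1}} \tag{13}$$

*for all $0<\lambda\le\lambda_0$ and $h\ge h_0$.*

***Remark 2*** The mechanism is visible when $\lambda g(y)=py$. The worst case then changes the speed $r$ to $\sqrt{r^2+2\sigma^2pr}$, which is of order $\sqrt r$ for small $r$. Lag $h$ is therefore bridged only by components with $r\lesssim h^{-2}$. For nonlinear $g$, the bridging pulses are long and low. The proof shows that they experience only the averaged slope $p_*$, while the other pulses contribute the factors $\chi$.

***Remark 3*** Theorem 2 does not contradict [1, Eqs. (85)–(86)], which concern a different distortion. It shows that the invariance of the exponent found there fails for the long-run optimizer. The failure occurs at arbitrarily small entropy rates: testing (7) with $\mathbb P$ gives $H(\mathbb Q_I\,|\,\mathbb P)/|I|\le\lambda(\mathbb Eg(Y_0)-g(0))$.

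## 4. Case study

The models identified in [1] for total nitrogen (TN) and sulfate in the Hii River satisfy the assumptions of Section 2. Their $\pi$ is a Gamma distribution with shape $\omega$ and scale $\theta$, so $c_\pi=1/(\theta^\omega\Gamma(\omega+1))$. **Table 1** applies (5) and Theorem 2 to the values of $\omega$ in [1, Table 1]. No new estimation is involved.

**Table 1.** Asymptotic orders for any concave $g$ satisfying (6) and any $\lambda>0$.

| | TN ($\omega=1.62$) | Sulfate ($\omega=1.52$) |
|---|---|---|
| Benchmark autocorrelation | $h^{-0.62}$ | $h^{-0.52}$ |
| Worst-case autocorrelation | $h^{-3.24}$ | $h^{-3.04}$ |
| Benchmark variance of $\int_0^TY_t\,\mathrm dt$ | $T^{1.38}$ | $T^{1.48}$ |
| Worst-case variance of $\int_0^TY_t\,\mathrm dt$ | $O(T)$ | $O(T)$ |

Thus, the model that gives the lower bound for the average utility has cumulative fluctuations of smaller order than the benchmark. Reusing it to assess long-term variability would understate the benchmark variance. By Theorem 3, for small $\lambda$ the change in the order of the autocovariance appears only at lags beyond order $1/\lambda$.

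## 5. Conclusions

We constructed the stationary model underlying the long-run entropic lower bound of a supJCIR process, for utilities satisfying (6). Its covariances have exponent $2\omega$ instead of $\omega-1$. The utility, the uncertainty aversion and the jumps affect only the constant in (12).

Several cases remain open. Assumption (6) excludes pure power and logarithmic utilities. The proofs need finite lifetimes, and hence $\sigma>0$. They also use the Gibbs form (8), which is unavailable for general Orlicz functions and Tsallis divergences. Finally, we have not determined whether the susceptibility of $f(y)=y$ can vanish when $g$ is nonconcave and $\lambda$ is not small.

## Appendix A. Estimates for single pulses

Throughout the appendices, set

$$U=\lambda g,\qquad p_-=\inf U',\qquad p_+=\sup U',\qquad p_2=\sup|U''|,\qquad \bar a=a+M_1.$$

Constants $c,C>0$ may change from line to line. For $p>0$, define

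$$S_p(h)=\int e^{-p|\gamma|}\gamma(0)\gamma(h)\,\mu(\mathrm d\gamma),\qquad\psi_p(h)=(1+|h|)^{1-\omega}(1+p|h|)^{-1-\omega}. \tag{14}$$

***Lemma 1***

*(i) $\mathsf N[|\xi|]<\infty$. The function $L\mapsto\mathsf N(\ell>L)$ is continuous on $(0,\infty)$ and at most $CL^{-\omega}$.*

*(ii) $S_p(h)\sim K(p)h^{-2\omega}$ as $h\to\infty$. There are $c,C,h_0$, independent of $p\in(0,1]$, such that $S_p\le C\psi_p$ on $\mathbb R$ and $S_p\ge c\psi_p$ on $[h_0,\infty)$.*

*(iii) Fix $p>0$. For $L\ge1$, the quantity*

$$\mathsf N\big[e^{-p|\xi|}\,|\xi|\,\|\xi\|;\ \ell\ge L,\ \|\xi\|>\delta\big]$$

*is at most $CL^{-2\omega}$ if $\delta=0$. It is $o(L^{-2\omega})$ as $L\to\infty$ for each $\delta>0$.*

*Proof.* By (3), $\pi((0,r])\le Cr^\omega$ for all $r$. Hence $\int F\,\mathrm d\pi\le C\int F(r)r^{\omega-1}\mathrm dr$ for every nonincreasing $F\ge0$. We use this repeatedly.

For $p\ge0$, set

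$$\beta=\sqrt{r^2+4\kappa pr},\qquad u=\frac{2p}{\beta+r}. \tag{15}$$

Then $ru+\kappa ru^2=p$ and $\beta=r+2\kappa ru$. Thus $\exp(-u\xi(t)-p\int_0^t\xi)$ is a bounded martingale under $P_z^r$. By Girsanov's theorem, $e^{-p|\xi|}P_z^r$ is $e^{-uz}$ times the law of the Feller diffusion with drift $-\beta\xi$ and the same diffusion coefficient. The characterization of $n^r$ shows that $e^{-p|\xi|}n^r$ is the corresponding excursion measure.

Under this excursion measure, $\{\ell>L\}$ has mass $\rho=\beta/(\kappa r(e^{\beta L}-1))$. The diffusion started at $z$ survives to time $L$ with probability $1-e^{-z\rho}$. Both expressions are continuous in $L$, and

$$\mathsf N_r[e^{-p|\xi|};\ell>L]\le\bar a\rho\le\frac{\bar a\,e^{-\beta L/2}}{\kappa rL}. \tag{16}$$

Taking $p=0$ and using $\mathsf N_r[|\xi|]=\bar a/r$ proves (i).

For the tilted diffusion started at $z$, the expectation of $\int\xi^2\,\mathrm dt$ is $\kappa rz/\beta^2+z^2/(2\beta)$. The Markov property therefore gives

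$$S_p(h)=\int e^{-\beta|h|}\Big[\frac{\kappa}{r+4\kappa p}\Big(a+\int ze^{-uz}v(\mathrm dz)\Big)+\frac1{2\beta}\int z^2e^{-uz}v(\mathrm dz)\Big]\pi(\mathrm dr). \tag{17}$$

Since $\beta\ge r$ and $u\beta\ge p$, the last term in the bracket is at most $\min(M_2/r,M_1/p)$. The bracket is thus comparable to $1/(r+p)$, uniformly in $r$ and $p$.

As $r\to0$ with $p$ fixed, $u\to\infty$. Dominated convergence, using the boundedness of $uze^{-uz}$, shows that the bracket tends to $a/(4p)$. Moreover, $\beta\sim2\sqrt{\kappa pr}$, and speeds bounded away from zero contribute exponentially little to (17). By (3),

$$\int e^{-x\sqrt r}\,\pi(\mathrm dr)\sim c_\pi\Gamma(2\omega+1)x^{-2\omega}\quad(x\to\infty).$$

This proves the asymptotic formula in (ii).

Using $\beta\ge r$ and $\beta\ge2\sqrt{\kappa pr}$ in turn gives

$$S_p(h)\le C\min\{(1+|h|)^{1-\omega},\ p^{-1-\omega}|h|^{-2\omega}\}\le C\psi_p(h).$$

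For the lower bound, restrict (17) to $r\le1/(h(1+ph))$. There, $\beta h\le C$ and $r+p\le(1+ph)/h$. Assumption (3) gives $S_p(h)\ge c\psi_p(h)$ for large $h$, completing (ii).

For (iii), use $|\xi|e^{-p|\xi|}\le Ce^{-p|\xi|/2}$, and let $\beta,u$ now correspond to $p/2$. The maximal inequality for supermartingales gives $\mathsf N_r(\|\xi\|>y)\le\bar a/y$. The strong Markov property at the first passage above $y$ then yields

$$\mathsf N_r[e^{-p|\xi|/2};\|\xi\|>y]\le\bar a\,e^{-uy}/y.$$

Taking the geometric mean with (16),

$$\mathsf N_r[e^{-p|\xi|/2};\ell\ge L,\|\xi\|>y]\le C(yrL)^{-1/2}e^{-uy/2-\beta L/4}.$$

Replace $y$ by $\max(y,\delta)$ and integrate over $y>0$. The contribution of speed $r$ to the quantity in (iii) is at most

$$C(urL)^{-1/2}e^{-u\delta/4-\beta L/4}.$$

For $r\ge1$, this is $O(e^{-L/4})$. For $r\le1$, we have $\beta\asymp\sqrt r$ and $u\asymp1/\sqrt r$, so it is at most

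$$C(\sqrt rL)^{-1/2}e^{-2c\sqrt rL-c\delta/\sqrt r}\le Ce^{-2c\sqrt{\delta L}}\,(\sqrt rL)^{-1/2}e^{-c\sqrt rL}.$$

Integration against $\pi$ gives $Ce^{-2c\sqrt{\delta L}}L^{-2\omega}$. ∎

## Appendix B. Proof of Theorem 1

### B.1 Coupling by birth time

A *system* $(I,\alpha,b,V)$ consists of:

- a compact interval $I$;
- a measurable function $\alpha$ from pulses to $[0,1]$;
- a locally integrable *background* $b\ge0$;
- a $C^1$ potential $V$ with $0\le V'\le p_+$.

Its law is the Poisson law with intensity $\alpha\mu$, reweighted by $\exp(-\int_IV(\bar Y_t)\,\mathrm dt)$, where $\bar Y=b+Y$. Conditionally on the pulses in a fixed set, the other pulses again form a system, with the conditioned pulses added to the background.

The weight is decreasing in the configuration. By the Harris–FKG inequality for Poisson processes [16, Theorem 20.4], every system is therefore stochastically dominated by the Poisson process with intensity $\alpha\mu$. In particular, the variables $Y_t^2$ are uniformly integrable over all systems and times.

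We also use the following standard facts on marked point processes [17]; see also [13, Theorem 4.3]. Let $\eta$ be a Poisson process with finite intensity $\nu$. Reveal its points in the order of a real label whose distribution under $\nu$ has no atoms, and reweight its law by a bounded positive functional $W$. The new compensator is $q(\gamma)\nu(\mathrm d\gamma)$, where

$$q(\gamma)=\frac{\mathbb E\,W(\eta_{\rm earlier}+\delta_\gamma+\eta_{\rm later})}{\mathbb E\,W(\eta_{\rm earlier}+\eta_{\rm later})}. \tag{18}$$

The expectations are over the later Poisson points only. The compensator determines the law, and every martingale in this filtration is a compensated sum of jumps.

Let $\zeta$ be a Poisson process of pulses with intensity $(1-e^{-p_+|\gamma|})\mu$. The mean number of its pulses covering a given time is

$$m=\mathsf N[\ell(1-e^{-p_+|\xi|})]\le p_+\mathsf N[|\xi|]+\mathsf N[\ell;\ell>1]<\infty.$$

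Let $\vartheta(t)$ be the probability that $\zeta$ covers all of $[0,t]$. By ergodicity, a fraction $e^{-m}>0$ of the positive integers is uncovered. Hence $\vartheta(t)\to0$ as $t\to\infty$.

***Lemma 2***

*(i) Suppose two systems differ only in their backgrounds, which agree on $[s,\infty)$. For $t\ge s$, their laws for the pulses dying at or after $t$ differ in total variation by at most $\vartheta(t-s)$. The time-reflected statement also holds.*

*(ii) Suppose $\alpha=0$ on $\{\ell\ge L\}$. If $|f_1'|,|f_2'|\le1$, then*

$$\big|\operatorname{Cov}\big(f_1(\bar Y_s),f_2(\bar Y_t)\big)\big|\le Ae^{-|t-s|/(AL)}, \tag{19}$$

*where $A$ depends only on the model and on an upper bound for $p_+$.*

*Proof.* Pulses that do not meet $I$ form an independent Poisson process common to both systems, so we disregard them. First retain only lifetimes greater than $\varepsilon$. The intensity is then finite by Lemma 1(i).

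Order the pulses by birth time. The ratio (18) lies in $[e^{-p_+|\gamma|},1]$. It depends on the background and the earlier pulses only through their sum after the birth of $\gamma$, because the preceding part of the weight cancels.

Construct both systems from one Poisson process with intensity $\alpha\mu$ and independent uniform marks. Accept a pulse when its mark is at most $q(\gamma)$. The two decisions can differ only if the mark exceeds $e^{-p_+|\gamma|}$. The pulses with such marks can be embedded in $\zeta$.

At a time $t'\ge s$ not covered by $\zeta$, all earlier disagreeing pulses have died. The two sums then agree on $[t',\infty)$, so all later decisions agree. This proves (i) for the truncated systems.

As $\varepsilon\to0$, the weights converge boundedly. The bound passes to events depending only on lifetimes above a fixed positive level, and these events form a generating algebra. Ordering by decreasing death time proves the reflected statement.

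For (ii), we may restrict $\zeta$ to $\{\ell<L\}$. Times spaced $L$ apart are then covered independently, so $\vartheta(t)$ may be replaced by $(1-e^{-m})^{t/L}$.

Let $t>s+L$, and condition on the pulses born by time $s$. They do not change the background after $s+L$. By (i), any two conditional laws of $Y_t$ are within total variation distance $\phi=(1-e^{-m})^{(t-s-L)/L}$. Ibragimov's inequality [18] then bounds the covariance by $2\sqrt\phi$ times the product of the $L^2$ norms of $f_1(\bar Y_s)-f_1(b_s)$ and $f_2(\bar Y_t)-f_2(b_t)$. By domination, this is at most $2\sqrt\phi\,\mathbb EY_0^2$. For $|t-s|\le L$, use the Cauchy–Schwarz inequality. ∎

### B.2 Local convergence

Call a system *regular* on $J=[\tau-n,\tau+n]$ if $J\subset I$ and one of the following holds for all pulses living inside $J$:

- $\alpha=1$ and $V=U$;
- $\alpha=e^{-p_-|\gamma|}$ and $V(y)=U(y)-p_-y$.

***Lemma 3***

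*There are a stationary law $\mathbb Q_\lambda$ and numbers $\varepsilon_n\to0$ with the following property. In any system regular on $J$, the law of the pulses meeting $[\tau-n/4,\tau+n/4]$ is within total variation distance*

$$\varepsilon_n+p_+\int_Jb_t\,\mathrm dt$$

*of their law under $\mathbb Q_\lambda$.*

*Proof.* First take $\tau=0$. Call a pulse *inner* if it lives inside $J$, and *outer* otherwise. Let $b^{\rm out}$ be the sum of the outer pulses. In both regular cases, the inner pulses conditionally form the system $(J,1_{\rm inner},b+b^{\rm out},U)$. We compare it with $\mathbb Q^n=(J,1_{\rm inner},0,U)$.

An outer pulse meeting $[-n/2,n/2]$ covers an endpoint of $J$ and has $\ell\ge n/2$. By domination, such a pulse is present with probability at most $2\mathsf N[\ell;\ell\ge n/2]$. Otherwise, $b^{\rm out}$ splits into a part vanishing on $[-n/2,\infty)$ and a part vanishing on $(-\infty,n/2]$. By Lemma 2(i), removing either part changes the law in question by at most $\vartheta(n/4)$.

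The background $b$ multiplies the weight by a factor in $[\exp(-p_+\int_Jb),1]$. Removing it therefore costs at most $p_+\int_Jb$. The distance from $\mathbb Q^n$ is consequently at most $\varepsilon_n/2+p_+\int_Jb$, where

$$\varepsilon_n=4\mathsf N[\ell;\ell\ge n/2]+4\vartheta(n/4)\to0.$$

For $n'\ge n$, the system $\mathbb Q^{n'}$ is regular on $[-n,n]$. The laws of the pulses meeting any fixed bounded interval are thus Cauchy in total variation. Their limits are consistent and define $\mathbb Q_\lambda$. The triangle inequality gives the asserted bound for $\tau=0$.

In particular, $\mathbb Q_I\to\mathbb Q_\lambda$ locally whenever $I\uparrow\mathbb R$. Since translating $\mathbb Q_I$ gives $\mathbb Q_{I+\tau}$, the limit is stationary. This gives the bound for every $\tau$. ∎

Lemma 3 contains the first assertion of Theorem 1. By uniform integrability, means and covariances of observables converge as well.

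Differentiating (8) gives

$$\partial_\lambda(\lambda\mathcal R_I)=\frac1{|I|}\int_I\mathbb E_{\mathbb Q_I}g(Y_t)\,\mathrm dt.$$

The right-hand side lies between $g(0)$ and $\mathbb Eg(Y_0)$, and it tends to $\mathbb E_\lambda g(Y_0)$ by Lemma 3. Integration in $\lambda$ proves (9). ∎

## Appendix C. Covariance identity and uniform bounds

### C.1 Ordering by lifetime

Fix $I$ and a function $\alpha_0$ from pulses to $[0,1]$. For a cutoff $L\in(0,\infty]$ and a background $b$, consider the system with

$$\alpha(\gamma)=\alpha_0(\gamma)e^{-p_-|\gamma|}1_{\{\ell<L\}},\qquad V(y)=U(y)-p_-y.$$

Denote its expectation, covariance and normalizing constant by $\langle\cdot\rangle_{L,b}$, $\operatorname{Cov}_{L,b}$ and $Z_L(b)$. When $\alpha_0=1$, $L=\infty$ and $b=0$, Lemma 3 shows that it converges locally to $\mathbb Q_\lambda$ as $I\uparrow\mathbb R$.

Let $F_i=f_i(\bar Y_{t_i})$, where $t_i\in I$ and $f_i$ is an observable. For a pulse $\gamma$ of lifetime $\ell$ and a background $x$, define

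$$w(\gamma,x)=e^{-p_-|\gamma|}\frac{Z_\ell(x+\gamma)}{Z_\ell(x)},\qquad DF_i(\gamma,x)=\langle F_i\rangle_{\ell,x+\gamma}-\langle F_i\rangle_{\ell,x}.$$

Let $b^\ell$ be $b$ plus the sum of the pulses in the configuration whose lifetime is at least $\ell$.

***Lemma 4***

*For $0<L_0<L\le\infty$,*

$$\begin{aligned}\operatorname{Cov}_{L,b}(F_1,F_2)={}&\big\langle\operatorname{Cov}_{L_0,b^{L_0}}(F_1,F_2)\big\rangle_{L,b}\\&+\int_{L_0\le\ell(\gamma)<L}\alpha_0(\gamma)\,\big\langle(w\,DF_1\,DF_2)(\gamma,b^{\ell(\gamma)})\big\rangle_{L,b}\,\mu(\mathrm d\gamma).\end{aligned} \tag{20}$$

*Proof.* Only pulses meeting $I$ matter. Those with $\ell\ge L_0$ have finite intensity and an atomless lifetime distribution. Reveal them in decreasing order of lifetime. By (18), their compensator is $\alpha_0w\,\mu$, with $w$ evaluated at the background already revealed.

At stage $\ell$, the conditional expectation of $F_i$ is $\langle F_i\rangle_{\ell,b^\ell}$. This is a square-integrable martingale. It jumps by $DF_i$ at each revealed pulse, is continuous between pulses, and has no continuous martingale part.

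The covariance of the two terminal values is therefore the expected sum of the products of their jumps. By compensation, this equals the integral in (20). Adding the expected conditional covariance proves the identity. ∎

Differentiation along $x+\theta\gamma$, $0\le\theta\le1$, gives

$$w=\exp\Big(-\int\gamma(t)p(t)\,\mathrm dt\Big),\qquad p(t)=\begin{cases}\int_0^1\langle U'(\bar Y_t)\rangle_{\ell,x+\theta\gamma}\,\mathrm d\theta,&t\in I,\\ p_-,&t\notin I,\end{cases} \tag{21}$$

and

$$DF_i=\int_0^1\Big[\gamma(t_i)\langle f_i'(\bar Y_{t_i})\rangle_{\ell,x+\theta\gamma}-\int_I\gamma(t)\operatorname{Cov}_{\ell,x+\theta\gamma}\big(F_i,U'(\bar Y_t)\big)\,\mathrm dt\Big]\mathrm d\theta. \tag{22}$$

The differentiation is justified by the boundedness of $f_i'$ and $U'$. In particular, $e^{-p_+|\gamma|}\le w\le e^{-p_-|\gamma|}$.

For $L\ge1$, we also have

$$S^L(t):=\int_{\ell\ge L}e^{-p_-|\gamma|}\gamma(0)\gamma(t)\,\mu(\mathrm d\gamma)\le C\max(L,|t|)^{-2\omega}. \tag{23}$$

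Indeed, $\int\xi(s)\xi(s+t)\,\mathrm ds\le|\xi|\,\|\xi\|\,1_{\{\ell\ge|t|\}}$, so Lemma 1(iii) applies.

### C.2 The quadratic inequality

***Lemma 5***

*Suppose $|f_1'|,|f_2'|\le1$. Uniformly in $I,\alpha_0,L,b$ and $t_1,t_2\in I$,*

$$|\operatorname{Cov}_{L,b}(F_1,F_2)|\le C(1+|t_2-t_1|)^{-2\omega}. \tag{24}$$

*For all sufficiently small $\lambda$, with a constant also independent of $\lambda$,*

$$|\operatorname{Cov}_{L,b}(F_1,F_2)|\le C\psi_\lambda(t_2-t_1). \tag{25}$$

*Proof.* Let $\varphi>0$ be an even, integrable function that is nonincreasing on $[0,\infty)$ and satisfies $\varphi(t/2)\le4^\omega\varphi(t)$. In a convolution at $t$, at least one argument has modulus at least $|t|/2$. Hence

$$\varphi*\varphi\le d\,\|\varphi\|_1\varphi,\qquad d=2\cdot4^\omega.$$

Fix $I$ and $\alpha_0$. Let $\Theta(L)$ be the smallest constant such that

$$|\operatorname{Cov}_{L',b}(F_1,F_2)|\le\Theta(L)\,\varphi(t_2-t_1)$$

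for all $L'\le L$, all backgrounds, all $t_1,t_2\in I$ and all observables with $|f_i'|\le1$. The function $\Theta$ is nondecreasing. It is finite on $(0,\infty]$, because the covariances are at most $\mathbb EY_0^2$ and $I$ is bounded.

For a pulse of lifetime below $L$, equation (22) gives

$$|DF_i|\le\gamma(t_i)+p_2\Theta(L)\,(\varphi*\gamma)(t_i). \tag{26}$$

Suppose that $\Theta(L_0)\le A_1$ and $S^{L_0}\le A_2\varphi$ for some $L_0\ge1$. The integral in (20) is then bounded by

$$\big[(\delta_0+p_2\Theta(L)\varphi)*S^{L_0}*(\delta_0+p_2\Theta(L)\varphi)\big](t_2-t_1).$$

Consequently,

$$\Theta(L)\le A_1+A_2\big(1+d\,p_2\|\varphi\|_1\Theta(L)\big)^2,\qquad L\ge L_0. \tag{27}$$

Next, $\Theta$ is continuous on $[L_0,\infty]$. Indeed, apply (20) with lower cutoff $L$, and use (26) with $\Theta(\infty)$. For $L_0\le L<L'\le\infty$, this gives

$$0\le\Theta(L')-\Theta(L)\le C_I\,\mathsf N\big[e^{-p_-|\xi|}|\xi|\,\|\xi\|;L\le\ell<L'\big],$$

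where $C_I$ does not depend on $L,L'$. By Lemma 1, the right-hand side is the mass of $[L,L')$ under a finite atomless measure.

Suppose now that some number $\Theta_0>A_1$ satisfies

$$A_1+A_2(1+d\,p_2\|\varphi\|_1\Theta_0)^2<\Theta_0. \tag{28}$$

By (27), $\Theta$ never takes the value $\Theta_0$ on $[L_0,\infty]$. Continuity then gives $\Theta(\infty)<\Theta_0$. It remains to verify (28) for two choices of $\varphi$.

For (24), take $\varphi(t)=(1+|t|/L_0)^{-2\omega}$. By (19), $A_1$ can be chosen independently of $L_0$. By (23), we may take $A_2=CL_0^{-2\omega}$, while $\|\varphi\|_1=CL_0$. With $\Theta_0=A_1+1$, the second term in (28) is $O(L_0^{2-2\omega})$. Since $\omega>1$, (28) holds for sufficiently large $L_0$, whatever the value of $\lambda$.

For (25), take $L_0=1$ and $\varphi=\psi_\lambda$. For small $\lambda$, inequality (19) and Lemma 1(ii) give $A_1,A_2$ independent of $\lambda$. Moreover, $p_2=O(\lambda)$, and dominated convergence gives

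$$\lambda\|\psi_\lambda\|_1=2\int_0^\infty(1+x/\lambda)^{1-\omega}(1+x)^{-1-\omega}\,\mathrm dx\to0\quad(\lambda\to0). \tag{29}$$

Thus (28) holds with $\Theta_0=A_1+2A_2$ for small $\lambda$. In both cases, the choices do not depend on $I$ or $\alpha_0$. ∎

Letting $I\uparrow\mathbb R$, both bounds pass to $\mathbb Q_\lambda$. In particular, the integral in (11) converges absolutely.

## Appendix D. Proof of Theorem 2

### D.1 The asymptotic formula

By scaling, assume $|f_i'|\le1$. Take $\alpha_0=1$, $b=0$, $L=\infty$, $t_1=0$ and $t_2=h$, and abbreviate $\langle\cdot\rangle_{\infty,0}$ to $\langle\cdot\rangle$. We let $I\uparrow\mathbb R$ along a sequence, then $h\to\infty$, and finally $L_0\to\infty$.

**Step 1. Reduction to a pointwise limit.** Introduce the finite measure

$$\varrho(\mathrm ds)=\delta_0(\mathrm ds)+(1+|s|)^{-2\omega}\,\mathrm ds.$$

Equation (22) reads $DF_i=\int\gamma(t_i+s)k_i(s)\,\varrho(\mathrm ds)$, where

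$$k_i(0)=\int_0^1\langle f_i'(\bar Y_{t_i})\rangle_{\ell,x+\theta\gamma}\,\mathrm d\theta$$

and, for $s\ne0$,

$$k_i(s)=-1_I(t_i+s)(1+|s|)^{2\omega}\int_0^1\operatorname{Cov}_{\ell,x+\theta\gamma}\big(F_i,U'(\bar Y_{t_i+s})\big)\,\mathrm d\theta.$$

By (24), the $k_i$ are uniformly bounded. Define $k_i^*$ by the same expressions under $\mathbb Q_\lambda$, with no background and no indicator. Then $\int k_i^*\,\mathrm d\varrho=\chi(f_i)$.

Fix $L_0\ge1$. By (19), the first term on the right of (20) is at most $Ae^{-h/(AL_0)}$ in absolute value. The second equals $\iint G_{h,I}(s,t)\,\varrho(\mathrm ds)\varrho(\mathrm dt)$, where

$$G_{h,I}(s,t)=\int_{\ell\ge L_0}\gamma(s)\gamma(h+t)\,\langle w\,k_1(s)k_2(t)\rangle\,\mu(\mathrm d\gamma).$$

Here $w$ and $k_i$ are evaluated at $x=b^{\ell(\gamma)}$. We have $|G_{h,I}(s,t)|\le CS^{L_0}(h+t-s)$.

On $\{|s|>h/3\}$, the measure $\varrho$ has density at most $Ch^{-2\omega}$. The region $\max(|s|,|t|)>h/3$ therefore contributes at most

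$$Ch^{-2\omega}\|S^{L_0}\|_1\le Ch^{-2\omega}L_0^{1-2\omega}.$$

On the remaining region, $h+t-s\ge h/3$, so $h^{2\omega}|G_{h,I}|\le C$ by (23). By the reverse Fatou lemma, followed by $L_0\to\infty$, formula (12) will follow if we prove

$$\lim_{h\to\infty}\limsup_{I\uparrow\mathbb R}\big|h^{2\omega}G_{h,I}(s,t)-K(p_*)k_1^*(s)k_2^*(t)\big|=0 \tag{30}$$

for each fixed $s,t$. From now on, constants may depend on $s$ and $t$.

**Step 2. Long pulses of small height.** Let $\varepsilon>0$. By Lemma 3, uniform integrability and the continuity of $f_i'$ and $U'$, we can choose first $n\ge4\max(|s|,|t|)$ large and then $\delta>0$ small with the following property.

Suppose that $\ell>2n$, that $[\tau-n,\tau+n]\subset I$, and that $0\le x\le\delta$ on this window. Then each of

$$\langle U'(\bar Y_\tau)\rangle_{\ell,x},\qquad\langle f_i'(\bar Y_\tau)\rangle_{\ell,x},\qquad\operatorname{Cov}_{\ell,x}\big(f_i(\bar Y_\tau),U'(\bar Y_{\tau+s'})\big)\quad(s'\in\{s,t\})$$

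is within $\varepsilon$ of its value under $\mathbb Q_\lambda$.

For large $h$, the condition $\gamma(s)\gamma(h+t)\ne0$ forces $\ell(\gamma)\ge h/2>\max(2n,L_0)$. By domination, $b^{\ell(\gamma)}$ vanishes on any given window of length $2n$, except with probability at most

$$\mathsf N[2n+\ell;\ell\ge h/2].$$

For large $h$, this is below $\varepsilon$, uniformly in $I$ and in the position of the window.

If also $\|\gamma\|\le\delta$, the property above applies to $x=b^{\ell(\gamma)}+\theta\gamma$ outside the exceptional event. Since $k_i$ and $p(\tau)$ are bounded, for large $I$ we obtain

$$\langle|k_1(s)-k_1^*(s)|\rangle+\langle|k_2(t)-k_2^*(t)|\rangle\le C\varepsilon,\qquad\langle|p(\tau)-p_*|\rangle\le C\varepsilon\quad(\tau\in I_n).$$

Here $I_n$ is the set of $\tau$ whose window lies in $I$. By (21),

$$|w-e^{-p_*|\gamma|}|\le e^{-p_-|\gamma|}\int\gamma(\tau)|p(\tau)-p_*|\,\mathrm d\tau.$$

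Combining these estimates gives

$$\big\langle|w\,k_1(s)k_2(t)-e^{-p_*|\gamma|}k_1^*(s)k_2^*(t)|\big\rangle\le Ce^{-p_-|\gamma|}\Big(\varepsilon+\varepsilon|\gamma|+\int_{\mathbb R\setminus I_n}\gamma\Big).$$

Multiply by $\gamma(s)\gamma(h+t)$ and integrate over $\{\|\gamma\|\le\delta\}$. The last term vanishes as $I\uparrow\mathbb R$, by dominated convergence. The other terms contribute at most

$$C\varepsilon S_{p_-/2}(h+t-s)\le C\varepsilon h^{-2\omega}.$$

**Step 3. The remaining pulses.** Pulses with $\|\gamma\|>\delta$ contribute to $|G_{h,I}(s,t)|$ and to $S_{p_*}(h+t-s)$ at most

$$C\,\mathsf N\big[e^{-p_-|\xi|}|\xi|\,\|\xi\|;\ell\ge h/2,\|\xi\|>\delta\big].$$

By Lemma 1(iii), this is $o(h^{-2\omega})$. Together with Step 2,

$$\limsup_{h\to\infty}\limsup_{I\uparrow\mathbb R}h^{2\omega}\big|G_{h,I}(s,t)-k_1^*(s)k_2^*(t)S_{p_*}(h+t-s)\big|\le C\varepsilon.$$

Since $\varepsilon$ is arbitrary, Lemma 1(ii) proves (30), and hence (12).

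### D.2 The susceptibility

**(a)** We use the FKG theorem for finite point processes [19]. Suppose a positive density $W$ with respect to a Poisson process with finite atomless intensity has ratios $W(\eta+\delta_\gamma)/W(\eta)$ increasing in $\eta$. Then increasing functionals are nonnegatively correlated.

For the weight in (8), restricted to pulses meeting $I$ with lifetime above $\varepsilon$, this ratio is

$$\exp\Big(-\int_I[U(Y_t+\gamma(t))-U(Y_t)]\,\mathrm dt\Big).$$

If $U$ is concave, the ratio increases with the configuration, and $U'$ is nonincreasing. Letting $\varepsilon\to0$ and then $I\uparrow\mathbb R$ gives $\operatorname{Cov}_\lambda(Y_0,U'(Y_t))\le0$. Thus $\chi(f)\ge1$ for $f(y)=y$.

**(b)** By (25), $|\chi(f)-1|\le C\lambda\|\psi_\lambda\|_1$ for $f(y)=y$. This tends to zero by (29).

**(c)** Let a superscript $y$ denote the system of Appendix C with $L=\infty$, $b=0$ and $\alpha_0(\gamma)=e^{-y\gamma(0)}$. It is the system with superscript $0$, reweighted by $e^{-yY_0}$. Therefore

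$$\frac{\operatorname{Cov}^0(e^{-zY_0},U'(Y_t))}{\langle e^{-zY_0}\rangle^0}=\langle U'(Y_t)\rangle^z-\langle U'(Y_t)\rangle^0=-\int_0^z\operatorname{Cov}^y(Y_0,U'(Y_t))\,\mathrm dy.$$

By (24), the last covariance is at most $C(1+|t|)^{-2\omega}$ in absolute value. By domination, it is also at most $p_+j(y)$ in absolute value, where

$$j(y)=\int\gamma(0)e^{-y\gamma(0)}\,\mu(\mathrm d\gamma)\to0\quad(y\to\infty).$$

Let $I\uparrow\mathbb R$ and integrate over $t$. This gives

$$\frac{\int|\operatorname{Cov}_\lambda(e^{-zY_0},U'(Y_t))|\,\mathrm dt}{\mathbb E_\lambda e^{-zY_0}}\le\int_0^z\!\!\int_{\mathbb R}\min\{C(1+|t|)^{-2\omega},p_+j(y)\}\,\mathrm dt\,\mathrm dy=o(z).$$

Hence $f(y)=e^{-zy}$ satisfies $\chi(f)=(-z+o(z))\,\mathbb E_\lambda e^{-zY_0}$, which is negative for large $z$. ∎

## Appendix E. Proof of Theorem 3

All constants in this appendix are independent of small $\lambda$. The upper bound follows from (25).

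For the lower bound, apply (20) with $\alpha_0=1$, $b=0$, $L_0=1$, $L=\infty$, $F_1=\bar Y_0$ and $F_2=\bar Y_h$, where $h\ge1$. By (22) and (25),

$$|DF_i-\gamma(t_i)|\le C\lambda(\psi_\lambda*\gamma)(t_i).$$

Expand the product $DF_1DF_2$. Its leading term $\gamma(0)\gamma(h)$ vanishes unless $\ell\ge1$, and $w\ge e^{-p_+|\gamma|}$. This term therefore contributes at least $S_{p_+}(h)$.

For the other terms, use $w\le e^{-p_-|\gamma|}$, $S_{p_-}\le C\psi_\lambda$ and $\psi_\lambda*\psi_\lambda\le C\|\psi_\lambda\|_1\psi_\lambda$. Bound the first term of (20) by (19). Letting $I\uparrow\mathbb R$ gives

$$\operatorname{Cov}_\lambda(Y_0,Y_h)\ge S_{p_+}(h)-C\lambda\|\psi_\lambda\|_1\psi_\lambda(h)-Ae^{-h/A}.$$

By Lemma 1(ii), the first term is at least $c\psi_\lambda(h)$ for large $h$. By (29), the second is at most $c\psi_\lambda(h)/3$ in absolute value for small $\lambda$. The same holds for the third at large $h$, because $\psi_\lambda(h)\ge(1+h)^{-2\omega}$ when $\lambda\le1$. This proves (13). ∎
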